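# Where the Gaussians Go: Exact Asymptotics for Modeling Clustered Data with Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Classes of complicated shape are often modeled by fitting many Gaussians and then grouping them. For k-means, the effect of increasing the number of centers is known precisely: Zador's theorem gives the error with its leading constant, and the centers have an explicit limit distribution. This report proves the corresponding theorem for maximum likelihood Gaussian mixtures, for classes that occupy smooth regions of $\mathbb R^d$.

With $k$ diagonal Gaussians the smallest Kullback–Leibler error is asymptotic to a constant times $k^{-1/(d-1)}$. With full covariances, and boundaries without saddle points, it is asymptotic to a constant times $k^{-2/(d-1)}$. Up to universal factors, each constant is given by an explicit integral over the class boundaries, which in the second case is a weighted affine surface area. For diagonal covariances, and for full covariances and convex classes, we also show that all but a vanishing fraction of the Gaussians move to the boundaries, and we find their distribution there. Finally, we determine to first order the number of Gaussians that penalized likelihood selects from a sample.

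# Chapter 1. Introduction

Two questions arise whenever data are modeled by a large Gaussian mixture:

- How many Gaussians do the data require?
- Where does the likelihood place them?

Both are central to the GMBC scheme of Tsedaka [16], which fits many diagonal Gaussians and then clusters their means (see [1] for later theory of fitting and grouping). That work treats the number of Gaussians as the parameter leading from generative to discriminative clustering. It asks which properties of the data determine this number, and suggests the density of the data as the main one. Its synthetic examples are classes spread uniformly over curved regions. We answer both questions for smooth classes of this kind.

## 1.1 Quantizers vs. Mixtures

### 1.1.1 Quantizers and Polytopes

For k-means and a compactly supported density $F$, the optimal distortion is asymptotic to a universal constant times $\|F\|_{d/(d+2)}k^{-2/d}$. The centers spread over the support with density proportional to $F^{d/(d+2)}$ [17, 6].

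A parallel theory describes the best approximation of a smooth convex body by polytopes. There the governing quantity is the affine surface area [12, 7, 10].

Both theories rely on locality. A center or a facet affects only its neighborhood, so solutions for small pieces can be cut out and glued together.

### 1.1.2 Gaussian Mixtures

For mixtures, the available results concern orders of magnitude. Li and Barron [9] obtain an $O(1/k)$ bound relative to infinite mixtures. Faster upper bounds hold for smooth densities whose derivatives are controlled by the density itself [8, 15], a condition which excludes jumps. Rates under low Sobolev smoothness appear in [13], and targets which are themselves Gaussian location mixtures are treated in [11].

The closest result we know is that of Erb, Hangelbroek and Ron [5]. They approximate planar functions with a $C^2$ edge by *signed* sums of anisotropic Gaussians, with squared $L_2$ error $O(k^{-2}\log^3k)$. For densities with edges, we know of no earlier result giving the leading constant or the positions of the optimal components.

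The difficulty is the lack of locality. Gaussians of all sizes and shapes may overlap, and a Gaussian that is cut in two is no longer a Gaussian.

## 1.2 Our Approach

Let $\Omega$ be the union of the classes. Denote by $\nu$, $K$ and $\sigma$ the unit normal, the Gauss curvature and the surface measure of $\partial\Omega$. Let $D_k$ be the least Kullback–Leibler error achievable with $k$ Gaussians. Under the assumptions of chapter 2 we prove three results.

1. For diagonal covariances and classes of any shape,
$$D_k\sim(d-1)\Big(\theta_0\int_{\partial\Omega}F^{\frac{d-1}{d}}\,|\nu_1\cdots\nu_d|^{\frac1d}\,d\sigma\Big)^{\frac d{d-1}}k^{-\frac1{d-1}}.$$
2. For full covariances and boundaries without saddle points, which includes the planar case,
$$D_k\sim\frac{d-1}2\Big(\int_{\partial\Omega}\theta_\pm\,F^{\frac{d-1}{d+1}}\,|K|^{\frac1{d+1}}\,d\sigma\Big)^{\frac{d+1}{d-1}}k^{-\frac2{d-1}}.$$
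Here $\theta_+$ is used at convex points and $\theta_-$ at concave points.
3. In the first case, and in the second for convex classes, the empirical distribution of the means of any asymptotically optimal mixture converges to the normalized integrand on $\partial\Omega$.

The constants $\theta_0,\theta_\pm$ depend only on $d$.

The main new step replaces cutting by *tilting*. Locally the depth $t$ inside a class is a linear or quadratic function, so multiplication by $e^{-\lambda t}$ maps Gaussians to Gaussians. This switches a mixture off away from the boundary without adding components. It also amplifies whatever leaks out of the class, and we show that for most $\lambda$ the harm is negligible.

Several supporting ideas are borrowed. The local affine normalization follows [7]. Cell problems, and cut-offs chosen by averaging, are standard in $\Gamma$-convergence [3]. The series in Lemma 2.3 is of the kind used in [8, 15], and the change of measure in Lemma 2.9 is Cramér's [4].

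Chapter 2 contains the proofs. Chapter 3 applies them to finite samples and discusses the consequences.

# Chapter 2. Theoretical Analysis

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be a bounded open set with $C^\infty$ boundary. Its connected components are the classes. Let $F=f\,1_\Omega$ be a probability density, with $f$ smooth and positive near $\overline\Omega$.

We treat two families together, writing $m=1$ for diagonal covariances and $m=2$ for full covariances, and we put
$$a=\frac{d-1}{d-1+m}.$$
A *Gaussian* is a positive multiple of a normal density from the family. A *mixture* $p$ is a finite sum of Gaussians, and $\#p$ is the number of its terms. Thus
$$D_k=\inf\Big\{KL(F\|p):\ \#p\le k,\ \int p=1\Big\}.$$
We write $x=(x',x_d)$. Constants $C,c>0$ depend only on $d$ unless stated otherwise.

The proof has four steps. We first show that the interior of a class is cheap to model. We then define an optimization problem on a standard piece of boundary, and obtain a lower bound by packing copies of it along $\partial\Omega$. Next we use tilting to convert a solution of that problem into a block which can be added to other blocks. Adding the blocks gives the matching upper bound.

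**Definition 2.1.** *For $m=1$, a boundary point is regular, of type $0$, if $\nu_1\cdots\nu_d\ne0$ there. For $m=2$, it is regular if the second fundamental form is definite. Its type is then $+$ if $\Omega$ is locally convex and $-$ if $\Omega$ is locally concave. The measure $\omega$ on $\partial\Omega$ is*
$$d\omega=f^a|\nu_1\cdots\nu_d|^{1/d}d\sigma\quad(m=1),\qquad d\omega=f^a|K|^{1/(d+1)}d\sigma\quad(m=2).$$

**We assume throughout that $\sigma$-almost every boundary point is regular.** For real-analytic boundaries this is automatic if $m=1$ or $d=2$.

**Definition 2.2.** *For numbers $g,p\ge0$ and $0<\kappa\le\frac12$, let*
$$\ell(g,p)=g\log(g/p)-g+p,\qquad \ell_\kappa(g,p)=\ell\big(g,(1-\kappa)p+\kappa g\big).$$
*For a function $g\ge0$ define, with infima over mixtures,*
$$\Phi(g)=\inf_p\Big\{\int\ell(g,p)+\#p\Big\},\qquad \Psi(g)=\inf_{p\ge g}\Big\{\int(p-g)+\#p\Big\}.$$

Optimizing over the total mass of $p$ shows that $\Phi(nF)=\inf_k(nD_k+k)$. We study this quantity as the real parameter $n$ tends to infinity.

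Both losses are nonnegative, jointly convex and homogeneous of degree one, hence subadditive. The loss $\ell_\kappa$ is continuous. Convexity and the inequality $\ell(g,p)\ge(\sqrt g-\sqrt p)^2$ give
$$p/4-g\le\ell_\kappa(g,p)\le\min\{\ell(g,p),\ p+g/\kappa\}.\tag{2.1}$$
We also have $\partial_p\ell\le1$, $\partial_p\ell_\kappa\ge-1/\kappa$ and $\ell_\kappa(g,0)\le g/\kappa$. Hence for $q\le p$,
$$\ell(g,p)\le\ell(g,q)+p-q,\qquad \ell_\kappa(g,q)\le\ell_\kappa(g,p)+\kappa^{-1}\min(g,p-q).\tag{2.2}$$

For an invertible affine map $A$ put $g^A=|\det A|\,g\circ A$. This operation preserves masses and integrated losses. It also preserves our family of Gaussians, provided that for $m=1$ the linear part of $A$ is diagonal.

We will use the Carbery–Wright inequality [2]. If $Y$ is a nonzero polynomial of degree at most two, then under any log-concave probability density,
$$P\big(|Y|\le\eta\,(EY^2)^{1/2}\big)\le C\sqrt\eta.\tag{2.3}$$

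We begin with the cost of the interior. Fix an even integer $M\ge4d/a$.

**Lemma 2.3.** *Let $\psi\ge0$ be supported in a fixed ball, with $\|\psi\|_{C^M}\le C_0$. Then $\Psi(L\psi^M)\le CL^{a/2}$ for $L\ge1$, where $C$ depends on $d$, $C_0$ and the ball.*

*Proof.* Let $b=\psi^M$, let $\phi_s$ be the $N(0,s^2I)$ density with $s\le1$, and put
$$b_s=\sum_{i<M/2}\frac{(-s^2\Delta/2)^ib}{i!}.$$
The derivative of $b_s*\phi_s$ with respect to $s^2$ telescopes to a single term. This gives $b_s*\phi_s=b+O(s^M)$ in both $L_1$ and $L_\infty$. Since $|\partial^\alpha b|\le C\psi^{M-|\alpha|}$, we have $b_s\ge-Cs^M$. So the same estimate holds with the positive part $(b_s)_+$ in place of $b_s$.

On each cube of a grid of side $s^2$, replace $(b_s)_+dx$ by a positive measure with $O(1)$ atoms and the same moments of degree less than $M$. This is possible by Carathéodory's theorem. By Taylor expansion of $\phi_s$, the convolution changes by $O(s^{M-d})$ in both norms.

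We now have $O(s^{-2d})$ Gaussians. Adding $Cs^{M-d}\phi_1$ makes their sum dominate $b$. Hence $\Psi(Lb)\le C(Ls^{M-d}+s^{-2d})$, and we take $s=L^{-1/(M+d)}$. □

Let $\rho$ be a smooth function with $\Omega=\{\rho>0\}$, equal to the signed distance near $\partial\Omega$.

**Lemma 2.4.** *Let $\zeta:\mathbb R^d\to[0,1]$ be smooth and compactly supported, and let $v$ be smooth and positive near its support. Put*
$$r_n=1-(1-\kappa)\,\zeta\exp(-n^{1-a}v\rho).$$
*For every $H\ge1$, with $C_F$ depending only on $F$,*
$$\limsup_{n\to\infty}\frac{\Psi(nr_nF)}{n^a}\le C_F\Big[H^{-\frac{d-1}2}+H^m\int_{\partial\Omega}(\kappa+1-\zeta)\,d\sigma+H^{2m}\sup_{\operatorname{supp}\zeta}v\Big].$$
*In particular, taking $\zeta=0$, we have $\Phi(nF)\le\Psi(nF)=O(n^a)$.*

*Proof.* Constants in this proof may depend on $F$. For each large $j$ choose a maximal $2^{-j}$-separated set of points $z\in\partial\Omega$. There are $O(2^{j(d-1)})$ of them. Put
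$$\chi_{j,z}(x)=\chi_1(2^{mj}\rho(x))\,\chi_2(2^j(x-z)).$$
Here $\chi_1\ge0$ is smooth, supported in $(\frac12,5)$ and equal to $1$ on $[1,4]$. The function $\chi_2\ge0$ is smooth, supported in the ball of radius $6$ and equal to $1$ on the ball of radius $5$. Add one function in $C_c^\infty(\Omega)$ which equals $1$ on the part of $\Omega$ not yet covered. Dividing each $\chi$ by $(\sum\chi^M)^{1/M}$ gives functions $\psi$ with $\sum\psi^M=1_\Omega$.

Let $T$ be the affine map sending $0$ to $z$ which contracts the tangent directions at $z$ by $2^{-j}$ and the normal direction by $2^{-mj}$. The box
$$\{|x-z|\le6\cdot2^{-j},\ |\rho|\le5\cdot2^{-mj}\}$$
lies in the image under $T$ of a fixed ball. On that ball $2^{mj}\rho\circ T$ has bounded derivatives of every order. Boundedly many of the functions $\chi$ meet the support of $\chi_{j,z}$, so $\psi_{j,z}\circ T$ has bounded $C^M$ norm.

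Write $s=n^{1-a}v\rho$, and let $j$ exceed a threshold independent of $n$. On the support of $\psi_{j,z}\circ T$, for $0<|\alpha|\le M$,
$$|\partial^\alpha(s\circ T)|\le Cs,\qquad|\partial^\alpha(\zeta\circ T)|\le\kappa.$$
It follows that $|\partial^\alpha(r_n\circ T)|\le C(\kappa+\min(s,1))\le C'r_n$. So Lemma 2.3 applies to $(\psi_{j,z}(r_nf)^{1/M})\circ T$, with $L=n2^{-j(d-1+m)}$, whenever $L\ge1$. The finitely many coarser terms are handled in the same way with other constants, and cost $O(n^{a/2})$.

Let $J$ be the largest $j$ with $2^{-j}\ge Hn^{-1/(d-1+m)}$. Since $\Psi$ is subadditive, the levels from the threshold up to $J$ cost at most
$$C\sum_{j\le J}2^{j(d-1)}\big(n2^{-j(d-1+m)}\big)^{a/2}\le Cn^aH^{-(d-1)/2}.$$

The remainder of $nr_nF$ is supported in the boxes of level $J$, which number at most $Cn^aH^{-(d-1)}$. On each box we dominate it by one Gaussian of mass $Cn2^{-J(d-1+m)}\sup r_n$, the supremum being over the part of the box in $\Omega$. There $r_n\le\kappa+1-\zeta+CH^m\sup v$. Summing these masses gives the other two terms. □

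We now define the standard piece of boundary. The depth functions of the three types are
$$t_0=x_1+\dots+x_d,\qquad t_+=x_d-\tfrac12|x'|^2,\qquad t_-=x_d+\tfrac12|x'|^2.$$
Let $t$ be one of them. For a large number $N$ put
$$\epsilon=N^{-1/(20(d-1+m))},\qquad W=\epsilon^{-3}N^{a-1}=\epsilon^{20m-3}.$$
The *cell*, its *outside* and its *shell* are
$$\mathbb D=\{|x'|_\infty<\tfrac12,\ |t|<1\},\qquad\mathbb O=\mathbb D\cap\{t<0\},\qquad\mathbb S=\{|x'|_\infty\le\tfrac12-\epsilon^4,\ 0\le t\le W\}.$$
We always take $N\ge N_0(d)$ large. Then every point at distance less than $\epsilon^4$ from $\mathbb S$ lies in $\mathbb D$.

**Definition 2.5.** *A Gaussian $u$ is active if*
$$\int_{\mathbb S}u>\epsilon\int_{\mathbb O}u+N^{-1}\int_{\mathbb D}u.$$
*It is small if its covariance is at most $\epsilon^{12}I$ and its mean is within $\epsilon^5$ of $\mathbb S$. We define*
$$\Gamma(\kappa,N)=N^{-a}\inf_p\Big\{\int_{\mathbb D}\ell_\kappa(N1_{t>0},p)+\#\{\text{active terms of }p\}\Big\},\qquad\gamma=\sup_{\kappa\le1/2,\ N\ge N_0}\Gamma(\kappa,N).$$
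*This gives three constants $\gamma_0,\gamma_+,\gamma_-$. Let $\Lambda$ be the measure equal to $\gamma_\bullet\,\omega$ on the points of type $\bullet$, and let $|\Lambda|$ be its total mass.*

These constants are positive. Indeed, suppose the expression in braces is less than $1$. Then no term is active, and (2.1) gives $\int_{\mathbb O}p\le C$ and $\int_{\mathbb D}p\le CN$. Hence $\int_{\mathbb S}p\le C$. By Jensen's inequality the loss on $\mathbb S$ is at least $\ell_\kappa(N|\mathbb S|,\int_{\mathbb S}p)>1$, a contradiction. So $\Gamma(\kappa,N)\ge N^{-a}$.

**Lemma 2.6.** *Let $u$ be a Gaussian.*

1. *If $u$ is active, then $-\partial_d^2\log u\ge\epsilon^{-12}$. For types $0$ and $+$, an active Gaussian is small.*
2. *For type $-$, let $\mathbb T\subset\mathbb S$ be compact. Let $y$ be a point at distance at least $\epsilon^8$ from $\mathbb T$, with $u\le u(y)$ on $\mathbb T$. Suppose that for each $x\in\mathbb T$, the points of the segment $[x,y]$ at distance between $\epsilon^8/4$ and $\epsilon^8/2$ from $x$ lie in $\mathbb O$. Then $\int_{\mathbb T}u\le\epsilon\int_{\mathbb O}u$.*
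3. *For type $-$, there is $\tilde u\le u$, either zero or a small Gaussian, with*
$$\int_{\mathbb S}(u-\tilde u)\le\epsilon\int_{\mathbb O}u+\epsilon^4\int_{\mathbb S}u+N^{-1}\int_{\mathbb D}u.$$

*Proof.* We start with two observations. First, if $u$ has covariance at most $\epsilon^{12}I$ but is not small, then
$$\int_{\mathbb S}u\le N^{-1}\int_{\mathbb D}u.\tag{2.4}$$
To see this, move each point of $\mathbb S$ a distance $\epsilon^6$ toward the mean. This map is injective, lands in $\mathbb D$, has Jacobian at least $2^{-d}$, and increases $\log u$ by at least $1/(2\epsilon)$.

Second, let $e$ be a unit vector, required to be a coordinate vector for type $0$. A line parallel to $e$ meets $\mathbb S$ in a set of length at most $CW^{1/m}\le C\epsilon^{17}$. For type $0$ this is clear. For types $\pm$ it follows from (2.3) on a segment, since for $x\in\mathbb S$,
$$t(x+se)=t(x)+s\,\nabla t(x)\cdot e\mp\tfrac12s^2|e'|^2,\qquad|\nabla t(x)\cdot e|+|e'|^2\ge c.$$

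*Part 1.* Let $e$ be a coordinate vector for type $0$, any unit vector for type $+$, and $e_d$ for type $-$. Suppose $-\partial_e^2\log u<\epsilon^{-12}$. On a line parallel to $e$, let $x$ maximize $u$ over the points of $\mathbb S$. There are two cases.

- If $|\partial_e\log u(x)|\ge\epsilon^{-7}$, then on the uphill side, at distances in $[\epsilon^6/2,\epsilon^6]$ from $x$, we have $u\ge e^{1/(2\epsilon)-1}u(x)$. The integral of $u$ over the line within $\mathbb S$ is then at most $N^{-1}$ times its integral within $\mathbb D$.
- Otherwise $u\ge e^{-2}u(x)$ within distance $\epsilon^7$ of $x$ on the line. On one side of $x$ we have $t(x+se)\le W-cs^2$, so the points with $|s|\in[\epsilon^7/2,\epsilon^7]$ on that side lie in $\mathbb O$. The integral within $\mathbb S$ is then at most $C\epsilon^{10}$ times the integral within $\mathbb O$.

Integrating over the lines shows that $u$ is not active. This proves the first claim. For types $0$ and $+$ it also bounds the covariance of an active Gaussian by $\epsilon^{12}I$, and (2.4) then shows that it is small.

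*Part 2.* Use polar coordinates about $y$. On each ray choose $x\in\mathbb T$ maximizing $u(x)|x-y|^{d-1}$. By log-concavity $u\ge u(x)$ on $[x,y]$. So the contribution of the ray to $\int_{\mathbb T}u$ is at most $C\epsilon^{17}/\epsilon^8$ times its contribution to $\int_{\mathbb O}u$.

*Part 3.* Let $y$ maximize $u$ on $\mathbb S$, and let $\mathbb T=\{x\in\mathbb S:|x-y|\ge\epsilon^8\}$. For $x\in\mathbb T$ we have $|x'-y'|\ge c|x-y|$, and for $0\le s\le1$,
$$t(x+s(y-x))\le W-\tfrac12s(1-s)|x'-y'|^2.$$
At the points named in part 2 this is at most $W-c\epsilon^{16}<0$, so part 2 applies.

Put $\tilde u(x)=u(x)\exp(-|x-y|^2/2\epsilon^{12})$. It has covariance at most $\epsilon^{12}I$, and $\tilde u\ge(1-\epsilon^4)u$ on $\mathbb S\setminus\mathbb T$. If it is not small, replace it by zero and use (2.4). □

Next we lay copies of the cell along the boundary. A *patch* is a set of regular boundary points which, after permuting and reflecting coordinates, is a graph $x_d=\varphi(x')$ over a closed cube, with $\Omega$ lying above it. Finite disjoint unions of patches exhaust any open part of $\partial\Omega$ up to arbitrarily small measure.

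At each point of a patch define a number $\delta>0$ and a matrix $B$ by
$$B=\operatorname{diag}(-\delta/\partial_i\varphi)\ \ (m=1),\qquad B=\delta^{1/2}|D^2\varphi|^{-1/2}\ \ (m=2),\qquad nf\,\delta\,|\det B|=N.$$
We have $dx'=|\nu_d|\,d\sigma$, $|\partial_i\varphi|=|\nu_i/\nu_d|$ and $|\det D^2\varphi|=|K||\nu_d|^{-(d+1)}$. Solving for $\delta$ therefore gives
$$\delta=\delta_0(x')\,(N/n)^{1-a},\qquad\frac{dx'}{|\det B|}=(n/N)^a\,d\omega,\tag{2.5}$$
with $\delta_0$ smooth and positive. We use only patches on which $\delta_0$, and for $m=2$ the form $|D^2\varphi|$, vary by a factor of at most $2$.

Cut the base of the patch into cubes of side about $1/\log n$, and freeze $\delta$ and $B$ on each. Tile each cube by translates of $B(-\frac12,\frac12)^{d-1}$. For a tile with center $x_j'$, put $z_j=(x_j',\varphi(x_j'))$ and
$$A_j(y)=z_j+\big(By',\ \delta y_d+(m-1)\nabla\varphi(x_j')\cdot By'\big).$$

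**Lemma 2.7.** *Fix $N$ and a patch $E$, and let $n\to\infty$. There are $(1+o(1))(n/N)^a\omega(E)$ complete tiles and $o(n^a)$ incomplete ones. The cells $A_j\mathbb D$ of the complete tiles are disjoint. The function $\tau_j=\delta^{-1}(x_d-\varphi(x'))\circ A_j$ satisfies $\tau_j-t\to0$ uniformly on the column $|y'|_\infty\le\frac12$. On bounded parts of this column, $(nF)^{A_j}=(N+o(1))1_{\tau_j>0}$. These limits are uniform in $j$.*

*Proof.* The tiles have diameter $O(n^{-1/(d-1+m)})$, which is much less than $1/\log n$. So the counts follow from (2.5). The cells lie over disjoint tiles. The limits follow from Taylor's formula and the continuity of $f$. □

We can now prove the lower bound.

**Theorem 2.8.** *For any mixtures $p_n$,*
$$\liminf\, n^{-a}\Big(\int\ell(nF,p_n)+\#p_n\Big)\ge|\Lambda|.$$
*Moreover, let $E$ be a patch of type $0$ or $+$, and let $U\supset E$ be open. Let $k_n(U)$ count the terms of $p_n$ with mean in $U$ and covariance at most $I/\log n$. Then*
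$$\liminf\, n^{-a}\Big(\int_U\ell(nF,p_n)+k_n(U)\Big)\ge\Lambda(E).\tag{2.6}$$

*Proof.* Fix $P$ disjoint patches, and fix $\kappa$ and $N$ for each type. Call a term $u$ of $p_n$ *active in cell $j$* if $u^{A_j}$ is active. Fix $\eta>0$ and a constant $R$ that is large in terms of $\kappa$ and $N$. Call $u$ *strong in cell $j$* if it is active there and
$$\int_{\mathbb D}\min(u^{A_j},N)>\eta,\qquad\int_{\mathbb D}u^{A_j}\le R.$$
We claim that, uniformly over the complete tiles,
$$N^a\Gamma(\kappa,N)\le\int_{A_j\mathbb D}\ell(nF,p_n)+\#\{\text{strong terms}\}+\frac\eta\kappa\,\#\{\text{active terms}\}+o(1).\tag{2.7}$$

If $\int_{\mathbb D}p_n^{A_j}>R$, this follows from (2.1). Otherwise we replace $\ell$ by the smaller $\ell_\kappa$, and then $(nF)^{A_j}$ by $N1_{t>0}$. By Lemma 2.7 the second replacement costs $o(1)$. Here we use that $\ell_\kappa$ is uniformly continuous on bounded sets, and that $\ell_\kappa(g,p)/p\to1-\kappa$ as $p\to\infty$, uniformly for bounded $g$. Finally we delete the active terms that are not strong. By (2.2) each deletion costs at most $\eta/\kappa$. The definition of $\Gamma$ now gives (2.7).

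It remains to bound the number of cells in which one Gaussian is counted.

*Patches of type $0$ or $+$.* By Lemma 2.6, a term active in cell $j$ has its mean in $A_j\mathbb D$, and its covariance is at most $I/\log n$ for large $n$. It is therefore active in at most one such cell. Summing (2.7), letting $\eta\to0$ and taking the supremum over $\kappa,N$ proves (2.6). For $m=1$ the same argument proves the whole theorem.

*One patch of type $-$.* A term $u$ is again active in at most one cell of the patch. Given two cells, let $y$ maximize $u$ over the union of their shells. Work in the coordinates of the cell $j$ that does not contain $y$.

Over the patch, $\tau_j(x)=x_d+\psi(x')$, where $\nabla\psi(0)=0$ and $\frac12I\le D^2\psi\le2I$. On both shells $|\tau_j|\le3W$. For $x\in\mathbb S$ put $D=|x'-y'|$. Then $D\ge\epsilon^4$ and $|x-y|\le C(D+D^2)$. At the points named in Lemma 2.6(2), strong convexity gives
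$$\tau_j\le3W-c\,\epsilon^8\frac{D^2}{D+D^2}\le-c'\epsilon^{12}.$$
For large $n$ these points lie in $\mathbb O$. Lemma 2.6(2) with $\mathbb T=\mathbb S$ shows that $u$ is not active in cell $j$.

*Different patches, $m=2$.* We may assume that no hyperplane is tangent to two different patches. To see this, parametrize two patches locally by a common normal $\nu$, as $x(\nu)$ and $y(\nu)$. At a zero of $\nu\mapsto\nu\cdot(x(\nu)-y(\nu))$, its gradient on the sphere is $x-y\neq0$. The points with a shared tangent hyperplane thus form a compact null set. We remove it by subdividing and shrinking the patches. Pieces of a single patch share no tangent hyperplane, because $D^2\varphi$ is definite.

Suppose $u$ is strong in cell $j$. Then $u^{A_j}$ is bounded above and below on a subset of $\mathbb D$ whose measure is bounded below, all independently of $n$. By (2.3), the quadratic $\log u^{A_j}$ has bounded coefficients. By Lemma 2.6(1), its coefficient of $y_d^2$ is bounded away from zero.

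The linear part of $A_j^{-1}$ is $\delta^{-1}\big(e_d(-\nabla\varphi,1)^T+O(\sqrt\delta)\big)$. So the mean $\mu$ and the inverse covariance $Q$ of $u$ satisfy
$$\|Q\|\asymp\delta^{-2},\qquad Q/\|Q\|=\nu(z_j)\nu(z_j)^T+o(1),\qquad Q(z_j-\mu)=O(\delta^{-1}).$$
If $u$ is also strong in cell $i$, it follows that $\nu(z_i)=\pm\nu(z_j)+o(1)$ and $\nu(z_j)\cdot(z_i-z_j)=o(1)$. By compactness this is impossible for cells of different patches once $n$ is large.

Each term thus contributes at most $1+P\eta/\kappa$ to the sum of (2.7) over all cells, where $\kappa$ is the smaller of the values chosen. Let $\eta\to0$, take the suprema over $\kappa$ and $N$, and exhaust $\partial\Omega$ by patches. □

Applying Theorem 2.8 and Lemma 2.4 to the uniform density on a spherical shell shows that $\gamma_0,\gamma_+,\gamma_-$ are finite.

For the upper bound we need the tilting step. A tilted Gaussian can be kept, at the price of its extra mass outside the class. It can also be discarded, at the price of its remaining mass inside. The next lemma shows that one of the two prices is low for most $\lambda$.

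**Lemma 2.9.** *Let $t$ be one of the depth functions and $u$ a Gaussian, with $w=\int u$ and $w_-=\int_{t<0}u$. Put*
$$e^-(\lambda)=\int_{t<0}(e^{-\lambda t}-1)u,\qquad e^+(\lambda)=\int_{t>0}e^{-\lambda t}u,\qquad e_u=\min(e^-,e^+).$$
*Then*
$$\int_0^\infty e_u(\lambda)\frac{d\lambda}\lambda\le C\,w_-\sqrt{1+\log(w/w_-)}.$$

*Proof.* Let $Y$ be a nonconstant polynomial of degree at most two in a normal vector, and let $s^2=EY^2$. We use three facts.

(i) $Ee^{-\xi|Y|}\le C(\xi s)^{-1/2}$ for $\xi>0$.

(ii) $Ee^{c|Y|/s}\le2$.

(iii) If $EY=0$, then $P(Y\in I)\ge c|I|/s$ for every interval $I\subset[-cs,cs]$.

Fact (i) follows from (2.3). For the other two, choose standard normal coordinates in which $Y-EY=\sum_i\big(b_iZ_i+a_i(Z_i^2-1)\big)$. Then $|Y|\le Cs(1+|Z|^2)$, which gives (ii). Each summand has a zero in $[-1,1]$, where its derivative has absolute value $(b_i^2+4a_i^2)^{1/2}$. If $EY=0$, then $Y$ therefore vanishes at a point of $[-1,1]^d$ where $s\le|\nabla Y|\le2s$. Its Hessian has norm at most $2s$, and (iii) follows by integrating along the direction of this gradient near that point.

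First take $Y=t$ under the density $u/w$. By (ii), $e^-(\lambda)\le Cw\lambda s$ for $\lambda\le c/(2s)$. By (i), $e^+(\lambda)\le Cw(\lambda s)^{-1/2}$ for all $\lambda$. So the integral is always at most $Cw$, and the lemma holds whenever $w\le Cw_-$.

The function $Z(\lambda)=\int e^{-\lambda t}u$ is lower semicontinuous, finite on an open interval containing $0$, and tends to infinity as $\lambda\to\infty$. Let $b$ minimize it on $[0,\infty)$. If $b=0$, then $\int tu\le0$, so (iii) gives $w_-\ge cw$ and we are done.

If $b>0$, write $Z=Z(b)$. From now on take expectations under the normal density $e^{-bt}u/Z$, so that $Et=0$, and put $s^2=Et^2$. We have $w_-=Z\,E[e^{bt};t<0]$ and $w=Z\,Ee^{bt}$. By (iii),
$$\frac{cZ}{1+bs}\le w_-\le Z,\qquad w\ge cZe^{cbs}.$$
If $bs\le c$, then (ii) gives $w\le2Z\le Cw_-$, and we are done again. Otherwise
$$Z\le C\,bs\,w_-,\qquad bs\le C\big(1+\log(w/w_-)\big).\tag{2.8}$$

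Use $e^-$ for $\lambda<b$ and $e^+$ for $\lambda>b$. By (i),
$$e_u(\lambda)\le Z\,Ee^{-|\lambda-b||t|}\le CZ\big(|\lambda-b|s\big)^{-1/2}.$$
For $\lambda<b/2$ we use instead
$$e^-(\lambda)\le Z\lambda\,E\big[|t|e^{-b|t|/2}\big]\le CZ\,\frac\lambda b\,(bs)^{-1/2}.$$
Integrating these bounds against $d\lambda/\lambda$ gives $CZ(bs)^{-1/2}$. Now (2.8) completes the proof. □

The square root is essential here, because we will average over a range of $\log\lambda$ whose length is only of order $\log N$.

**Theorem 2.10.** *Fix $\kappa$ and a type, and let $N\to\infty$. There are a number $0<\lambda\le\epsilon N^{1-a}$ and a mixture $q$ such that the function*
$$G=Ne^{-\lambda t}\,1\{t>0,\ |x'|_\infty<\tfrac12\}$$
*satisfies $\int_{\mathbb R^d}\ell_\kappa(G,q)+\#q\le(\gamma+o(1))N^a$.*

*Proof.* Choose $p$ for which the expression in braces in Definition 2.5 is at most $\gamma N^a+1$. By (2.1),
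$$\int_{\mathbb O}p=O(N^a),\qquad\int_{\mathbb S}p=O(\epsilon^{-3}N^a),\qquad\int_{\mathbb D}p=O(N).$$
Delete the inactive terms. For type $-$, also replace each active term $u$ by $\tilde u$. By Lemma 2.6 the result $q_0\le p$ consists of small Gaussians, no more numerous than the active terms of $p$, and
$$\int_{\mathbb S}(p-q_0)=o(N^a).$$
A small Gaussian has at most a fraction $e^{-1/\epsilon}$ of its mass outside $\mathbb D$. Hence $q_0$ has total mass $O(N)$, and mass $o(1)$ outside $\mathbb D$.

Apply Lemma 2.9 to each term of $q_0$. Considering separately the cases $w\le N^2w_-$ and $w>N^2w_-$, we have
$$w_-\sqrt{1+\log(w/w_-)}\le Cw_-\sqrt{\log N}+w/N.$$
Therefore $\int_0^\infty\sum_ue_u\,d\lambda/\lambda=O(N^a\sqrt{\log N})$. The interval $[\epsilon^2N^{1-a},\epsilon N^{1-a}]$ has logarithmic length $c\log N$. So it contains a $\lambda$ with $\sum_ue_u(\lambda)=o(N^a)$.

Let $q$ be the sum of $e^{-\lambda t}u$ over those terms of $q_0$ for which $e^-(\lambda)\le e^+(\lambda)$. Each of these functions is an integrable exponential of a quadratic, hence a Gaussian. For $m=1$ it is still diagonal, since $t_0$ is linear. By construction $q\le e^{-\lambda t}q_0\le e^{-\lambda t}p$, and
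$$\int_{t<0}q\le\int_{\mathbb O}p+o(N^a),\qquad\int_{\mathbb S}(e^{-\lambda t}p-q)=o(N^a).$$
Since $\lambda W\ge1/\epsilon$, the mass of $G$ outside $\mathbb S$ is at most $C(\epsilon^4+e^{-1/\epsilon})N/\lambda=o(N^a)$.

We now bound the loss on three regions.

- On $\{t<0\}$ it is $(1-\kappa)\int_{t<0}q\le\int_{\mathbb O}\ell_\kappa(0,p)+o(N^a)$.
- On $\mathbb D\cap\{t>0\}$, homogeneity and (2.2) give $\ell_\kappa(G,q)\le\ell_\kappa(N,p)+\kappa^{-1}\min(G,e^{-\lambda t}p-q)$. The last term has integral $o(N^a)$, both on $\mathbb S$ and off it.
- On $\{t>0\}\setminus\mathbb D$ we have $\ell_\kappa(G,q)\le q_0+G/\kappa$, which has integral $o(N^a)$.

Adding these bounds proves the theorem. □

**Theorem 2.11.** *As $n\to\infty$, $\Phi(nF)\sim|\Lambda|n^a$. This value is attained asymptotically by mixtures whose means satisfy $|\mu|\le n$ and whose covariances lie between $n^{-2}I$ and $n^2I$.*

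*Proof.* The lower bound is Theorem 2.8. For the upper bound fix a large $H$. Choose $\kappa$, finitely many disjoint patches, and a smooth $\zeta$ with values in $[0,1]$, such that
$$\int_{\partial\Omega}(\kappa+1-\zeta)\,d\sigma\le H^{-m-1}.$$
We take $\zeta$ to be supported in disjoint thin vertical neighborhoods of the interiors of the patches. Then fix a large $N$, and take $\lambda$, $q$ and $G$ from Theorem 2.10 for each type.

Near each patch put
$$g_n=nF\,\zeta\exp\Big(-\lambda\,\frac{x_d-\varphi(x')}{\delta(x')}\Big),$$
and put $g_n=0$ elsewhere. By (2.5) the exponential has the form $\exp(-n^{1-a}v\rho)$. Here $v$ is smooth, positive, independent of $n$, and at most $C'\epsilon$, where $C'$ does not depend on $N$.

Split $g_n$ into its restrictions to the columns over the tiles. In the coordinates $A_j$ of a complete tile, the restriction differs from $\zeta(z_j)G$ by a function tending to zero almost everywhere, by Lemma 2.7. All restrictions are dominated by a fixed multiple of $e^{-\lambda t/2}1_{t>-1}$ on the column.

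Approximate each restriction by $\zeta(z_j)q$ in these coordinates. By (2.1) and dominated convergence, a complete tile has loss at most $\int\ell_\kappa(G,q)+o(1)$, uniformly in $j$. An incomplete tile has bounded loss. Let $q_n$ be the sum of all these mixtures in the original coordinates. If $N$ was chosen large enough, subadditivity and Lemma 2.7 give
$$\limsup\, n^{-a}\Big(\int\ell_\kappa(g_n,q_n)+\#q_n\Big)\le|\Lambda|+1/H.$$

With $r_n$ as in Lemma 2.4 we have $nr_nF=\kappa g_n+(nF-g_n)$. So subadditivity gives
$$\ell\big(nF,\ (1-\kappa)q_n+nr_nF\big)\le\ell_\kappa(g_n,q_n).$$
Replacing $nr_nF$ by a mixture that dominates it and using (2.2), we obtain
$$\Phi(nF)\le\int\ell_\kappa(g_n,q_n)+\#q_n+\Psi(nr_nF).$$
For large $N$, Lemma 2.4 bounds the last term by $4C_FH^{-1/2}n^a$ for all large $n$. Letting $H\to\infty$ proves the upper bound.

For fixed $H$, the Gaussians we used have bounded means and bounded covariances. Their standard deviations are at least a constant times $n^{-(1-a)-1/(M+d)}$, and $1-a+1/(M+d)<1$. A diagonal choice of $H$ gives the last assertion. □

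We can now state the main result. Put
$$\theta_\bullet=(1-a)\gamma_\bullet\in(0,\infty),\qquad\Theta=(1-a)\Lambda.$$
Thus $\Theta=\theta_\bullet\,\omega$ on the points of type $\bullet$. Call a sequence of probability mixtures $p_n$ *efficient* if $n\,KL(F\|p_n)+\#p_n\sim\Phi(nF)$.

**Theorem 2.12.**

1. *As $k\to\infty$,*
$$D_k\sim\frac{d-1}m\,|\Theta|^{1/a}\,k^{-m/(d-1)}.$$
2. *Every efficient sequence has $\#p_n\sim|\Theta|n^a$.*
3. *Suppose that $m=1$, or that almost every boundary point is of type $+$. Let $p_n=\sum_i\beta_ih_i$ be efficient, where the $h_i$ are normal densities with means $\mu_i$. Then, weakly,*
$$\frac1{\#p_n}\sum_i\delta_{\mu_i}\to\frac\Theta{|\Theta|},\qquad\frac1{\#p_n}\sum_ih_i\,dx\to\frac\Theta{|\Theta|}.$$
*The same limits hold, as $k\to\infty$, for any mixtures with at most $k$ terms and error $(1+o(1))D_k$.*

*Proof.* We start with part 2. Along a subsequence, let $n^{1-a}KL(F\|p_n)\to X$ and $n^{-a}\#p_n\to Y$. Apply Theorem 2.8 with $sn$ in place of $n$ to the mixtures $snp_n$. This gives $sX+Y\ge s^a|\Lambda|$ for every $s>0$, with equality at $s=1$. Differentiating at $s=1$ gives $X=a|\Lambda|$, and hence $Y=|\Theta|$.

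For part 1 let $n=(k/|\Theta|)^{1/a}$. Then $nD_k+k\ge\Phi(nF)\sim k/(1-a)$. Since $a/(1-a)=(d-1)/m$, this is the required lower bound. For the upper bound take an efficient mixture for $n=((1-\eta)k/|\Theta|)^{1/a}$. By part 2 it eventually has at most $k$ terms, and its error is asymptotic to $a|\Lambda|n^{a-1}$. Let $\eta\to0$.

This computation also shows that mixtures with at most $k$ terms and error $(1+o(1))D_k$ are efficient for $n=(k/|\Theta|)^{1/a}$.

For part 3, let $X$ and $Y$ now be subsequential weak limits of the measures $n^{-a}\ell(nF,np_n)\,dx$ and $n^{-a}\sum_i\delta_{\mu_i}$, on the one-point compactification of $\mathbb R^d$. Apply (2.6) with $sn$ in place of $n$, and shrink $U$ to $E$. We get
$$sX(E)+Y(E)\ge s^a\Lambda(E)$$
for every patch $E$. By exhaustion and outer regularity this holds for all Borel sets.

At $s=1$ the total masses agree, so $X+Y=\Lambda$. Differentiating in $s$ gives $X=a\Lambda$ and $Y=\Theta$. The terms counted in (2.6) have covariances tending to zero, so the same argument applies to $n^{-a}\sum_ih_i\,dx$. □

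# Chapter 3. Choosing the Number of Gaussians

## 3.1 The Algorithmic Scheme

The previous chapter concerns the population likelihood. We now show that its conclusions carry over to a mixture fitted to independent samples $x_1,\dots,x_n$ from $F$.

**Algorithm 1** Penalized likelihood with penalty $\pi_n$

1. Consider all probability mixtures with at most $n$ terms, with means $|\mu|\le n$ and covariances between $n^{-2}I$ and $n^2I$.
2. Return a mixture $\hat p$ maximizing $\sum_i\log p(x_i)-\pi_n\,\#p$.

**Theorem 3.1.** *Suppose $\pi_n/\log^2n\to\infty$ and $\pi_n/n\to0$. Then, in probability,*
$$\frac{\#\hat p}{(n/\pi_n)^a}\to|\Theta|.$$
*Under the assumption of Theorem 2.12(3), the empirical distribution of the means of $\hat p$ converges weakly to $\Theta/|\Theta|$, in probability.*

*Proof.* Constants here may depend on $F$. Put $n'=n/\pi_n$. For a candidate $p$, let $p^\flat=(1-n^{-2})p+n^{-2}\phi_1$ and $Y_p=\log(F/p^\flat)$.

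On $\Omega$ we have $|Y_p|\le C\log n$. The inequality $y^2\le C(1+y_+)(e^{-y}-1+y)$, together with $Ee^{-Y_p}\le1$, gives $EY_p^2\le C\log n\cdot EY_p$.

The function $Y_p$ is $n^C$-Lipschitz in the parameters of $p$, uniformly on $\Omega$. So the candidates with $k$ terms admit a $1/n$-net of size $n^{Ck}$ in the supremum norm of $Y_p$. Bernstein's inequality and a union bound show that, with probability tending to one, every candidate satisfies
$$\Big|\frac1n\sum_iY_p(x_i)-EY_p\Big|\le C\sqrt{EY_p\,\frac{\#p\log^2n}n}+C\,\frac{\#p\log^2n}n\le o(1)\Big(EY_p+\frac{\#p}{n'}\Big).$$

Let $p_*$ be the mixture of Theorem 2.11 for $n'$, normalized to mass one. For large $n$ both $p_*$ and $p_*^\flat$ are candidates. Compare the penalized likelihoods of $\hat p$ and $p_*^\flat$, using $\log p\le\log p^\flat+2n^{-2}$. On the event above this gives
$$n'KL(F\|\hat p^\flat)+\#\hat p^\flat\le(1+o(1))\,\Phi(n'F).$$
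So $\hat p^\flat$ is efficient for $n'$. It has just one more term than $\hat p$, and Theorem 2.12 applies. □

## 3.2 Examples

*A ring around a disc.* Let one planar class be uniform on a disc, with weight $\alpha_1$. Let the other be uniform on a surrounding annulus with radii $r<R$, with weight $\alpha_2$. With diagonal covariances, the numbers of Gaussians spent on the two classes are asymptotically in the ratio
$$\sqrt{\alpha_1}\ :\ \sqrt{\alpha_2\,\frac{R+r}{R-r}}.$$
The means gather on the three boundary circles, with angular density proportional to $|\sin2\vartheta|^{1/2}$. The constant $\theta_0$ cancels from both statements.

*The hardest convex class.* For the uniform density on a convex body and full covariances,
$$|\Theta|=\theta_+\,|\Omega|^{-\frac{d-1}{d+1}}\int_{\partial\Omega}K^{\frac1{d+1}}\,d\sigma.$$
The affine isoperimetric inequality [14] states that this ratio is maximized exactly by ellipsoids. So among smooth convex classes, the one that asymptotically needs the most Gaussians has the shape of a Gaussian's own level sets.

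*The price of diagonal covariances.* In [16] the restriction to diagonal covariances is justified by the freedom to use more Gaussians. Let $\Theta_1$ and $\Theta_2$ be the measures for the two families. When Theorem 2.12 applies to both, matching the error of $k$ full Gaussians takes
$$(1+o(1))\,2^{d-1}\,|\Theta_1|^d\,|\Theta_2|^{-(d+1)}\,k^2$$
diagonal ones. The price is quadratic in every dimension $d\ge2$.

## 3.3 Discussion

For the classes studied here, the number of Gaussians is determined by the boundary. The density enters only through its boundary values. It is combined with the orientation of the boundary for diagonal covariances, and with its curvature for full covariances. Changing the density smoothly in the interior has no effect to first order.

This matters for any scheme that clusters the fitted means. The weighted average $\sum\beta_ih_i$ converges to $F$, but under Theorem 2.12(3) the unweighted average converges to a measure on the class boundaries. In this limit the means outline the classes, whereas k-means centers fill them. The purely generative criterion ends up spending its parameters where a discriminative method would.

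Several questions remain open.

- The constants $\theta_0,\theta_\pm$ are characterized by Definition 2.5, but we have not computed them. Zador's constant is likewise unknown in general dimension.
- For full covariances we do not treat saddle points. There a Gaussian can be long and still follow the boundary, and Lemma 2.6 fails.
- With full covariances and concave boundary points, we obtain the error and the count but not the positions of the means.
- Theorem 3.1 does not cover penalties of order $\log n$. It also concerns the global optimum, which EM need not reach.

# Chapter 4. Summary

We determined the first-order behavior of the best $k$-term Gaussian mixture for classes with smooth boundaries. For diagonal covariances, and for full covariances in the absence of saddle points, the error is governed by an explicit boundary integral. The same integral gives the number of Gaussians selected from a sample. For diagonal covariances or convex classes, its integrand also gives their limit distribution. The proof rests on an exponential tilt, which localizes a mixture without increasing its number of components.
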